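\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bnu}{\boldsymbol{\nu}}
\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bF}{\boldsymbol{F}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bZ}{\boldsymbol{Z}}
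\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\dist}{dist}

\title{A Sharp Threshold and Minimax Bounds in the Latent Dimension\\ for Gradient Estimation from Marginal Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The effect of hidden variables on gradient estimation is determined for ordinary differential equations observed through a marginal distribution. The model has one parameter, one observed and $k$ latent coordinates with a standard Gaussian initial law, and a vector field with Lipschitz constant $L$ and bounded second derivatives. The loss uses one bounded test function, of slope at most $\kappa\le\infty$, at time $T$. The minimax mean-square error for estimating its gradient from $N$ characteristics is shown to be of order
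\[
N^{-1}\min\bigl\{\kappa^2,\;k,\;(\pi/2-LT)_+^{-4}\bigr\},
\]
for $N$ up to a stretched exponential of this minimum, with constants depending on $T$ and the regularity bounds. The lower bound covers biased and adaptive estimators. For rough test functions, a variance bound independent of the latent dimension therefore exists if and only if $LT<\pi/2$. For divergence-free fields with $LT>\pi/2$, the term $k$ is replaced by $\sqrt{k}$. The variance bound of Wang and Jacobs gives $k^2$ and $k$ in these two classes. The lower bounds rest on an autonomous flow, with arbitrarily small second derivatives, that compresses most of the observed marginal to width $O(k^{-1/2})$ at the critical time $\pi/(2L)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Many measurements of a dynamical system record the distribution of one variable over an ensemble, while the other variables remain hidden. With an observable $x(t)\in\R$, latent variables $\by(t)\in\R^k$ and a parameter $\alpha\in\R$, such an ensemble is modeled by
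\begin{equation}
\label{eq:ode}
\dot{\bq}(t)=\bR(\bq(t),t;\alpha),\qquad \bq=(x,\by),\qquad \bq(0)=\bq_0\sim f_0 .
\end{equation}
The joint density $f$ solves the Liouville equation $\partial_tf+\nabla\cdot(f\bR)=0$, whose characteristics are the trajectories of \eqref{eq:ode}. Given a test function $\varphi$ and its measured moment $\tilde\mu$ at time $T$, the parameter is fitted through the weak loss
\begin{equation}
\label{eq:loss}
\cJ(\alpha):=\tfrac12\bigl(\mu(\alpha)-\tilde\mu\bigr)^2,\qquad \mu(\alpha):=\E\,\varphi\bigl(x(T)\bigr).
\end{equation}

Wang and Jacobs \cite{WJ} estimate $\partial_\alpha\cJ$ from $N$ characteristics by combining the Eulerian sensitivity $G=\partial_\alpha\log f$ with a crossed U-statistic. They prove that the estimator is unbiased with variance $O(1/N)$, and they propose characteristics as a way around the curse of dimensionality. Their variance constant, however, contains the Fisher information of $f_0$ and derivatives of the divergence of $\bR$, and both can grow with $k$. A revised version \cite{WJ2} adds an exact variance formula and the pathwise sensitivity, which requires a differentiable test function. The Eulerian form is retained there for rough test functions such as histogram bins. Since the loss involves only a one-dimensional marginal, one may ask whether a better estimator could remove the latent dimension altogether.

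The Eulerian and pathwise forms are instances of the two standard Monte Carlo gradient estimators \cite{MRFM}. Further unbiased weights follow from integration by parts \cite{FLLLT,PFHH}. A single input variable suffices for this purpose if the output is monotone in it, and the related technique of preintegration can fail without monotonicity \cite{GKS}. These results concern particular estimators. Minimax lower bounds are known for gradient estimation and optimization from noisy function values \cite{LLZ,DJWW}, but the dimension there is that of the parameter, and derivatives of the simulator are not available.

Latent variables have also been studied as a source of expressivity. A bi-Lipschitz flow cannot concentrate the joint density arbitrarily \cite{VNRC}. Auxiliary variables initialized at zero \cite{DDT} or from a Gaussian \cite{LPSR} enlarge the class of maps and distributions that flows represent. These works do not address the cost of estimating a gradient.

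In this paper, the dependence on the latent dimension is determined for a standard Gaussian $f_0$ and for vector fields with dimension-independent bounds on two derivatives (Assumption~\ref{ass:reg}). Let $L$ be the Lipschitz constant of the field, let $|\varphi|\le1$ and $|\varphi'|\le\kappa\le\infty$, and set
\begin{equation}
\label{eq:V}
\cV:=\min\bigl\{\kappa^2,\;k,\;(\pi/2-LT)_+^{-4}\bigr\},\qquad
\cV_0:=\min\bigl\{\kappa^2,\;\sqrt{k}\bigr\},
\end{equation}
with $0^{-4}=\infty$. The minimax mean-square error is of order $\cV/N$ for $2\le N\le c\exp(c\cV^{1/4})$ (Theorem~\ref{thm:main}). The three entries of $\cV$ are attained by the pathwise sensitivity, the Eulerian sensitivity, and integration by parts in the observed coordinate alone. For divergence-free fields with $LT>\pi/2$, the same statement holds with $\cV_0$ (Theorem~\ref{thm:divfree}). The constants depend on $T$ and on the regularity bounds.

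The main work is in the lower bounds, which use a feature of high dimension. There is a hypersurface in $\R^k$ that passes within distance $O(k^{-1/2})$ of most Gaussian points and is nearly flat on a large ball around each of them. The signed distance to it acts as a latent coordinate that starts almost at zero, although the latent law is Gaussian. This coordinate can be rotated into the observable with no increase of the Lipschitz constant, and the quarter turn takes time $\pi/(2L)$.

Section~\ref{sec:forward} states the assumptions on the forward problem. Section~\ref{sec:problem} defines the estimation problem and proves the upper bounds. Section~\ref{sec:lifting} constructs the hypersurface and the associated lifting, and Section~\ref{sec:examples} applies them to three examples. The lower bounds are proved in Section~\ref{sec:lower}.

\section{Characteristic forward problem}
\label{sec:forward}

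\paragraph{Notation}
The flow map of \eqref{eq:ode} is $\Phi_t$, the observed component of $\Phi_T(\bq_0)$ is $x_T$, and $\be$ is the unit vector of the $x$-axis. Vectors carry the Euclidean norm. The symbol $\nabla^j$ denotes the $j$th derivative in the state variables, and $\|\cdot\|$ is its operator norm as a multilinear map. Bounds written without arguments hold at all points.

\begin{assumption}[Dimension-independent regularity]
\label{ass:reg}
The initial state $\bq_0=(x_0,\by_0)$ is standard Gaussian in $\R^{1+k}$, with $k\ge1$. The field $\bR$ is smooth on $\R^{1+k}\times[0,T]\times\R$ and, for constants $L,M,B>0$,
\[
\|\nabla\bR\|\le L,\qquad |\partial_\alpha\bR|\le M,\qquad
\|\nabla^2\bR\|\le B,\qquad \|\nabla\partial_\alpha\bR\|\le B .
\]
\end{assumption}

The class of these fields is denoted by $\cC$, and its subclass with $\nabla\cdot\bR=0$ by $\cC_0$. In this section and the next, $C$ depends only on $T$, $M$, $B$ and an upper bound for $L$.

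\begin{lemma}[Pathwise bounds]
\label{lem:path}
Under Assumption~\ref{ass:reg}, the norms of $\nabla\Phi_T$, $(\nabla\Phi_T)^{-1}$, $\partial_\alpha\Phi_T$, $\nabla^2\Phi_T$ and $\nabla\partial_\alpha\Phi_T$ are at most $C$. If $LT<\pi/2$, then
\begin{equation}
\label{eq:monotone}
\partial_{x_0}x_T\ge e^{-LT}\cos(LT).
\end{equation}
\end{lemma}

\begin{proof}
Gr\"onwall's inequality bounds $\nabla\Phi_t$ and its inverse by $e^{LT}$. The other three derivatives, applied to unit vectors, solve the tangent equation with zero initial value. Their sources are bounded by $M$, $Be^{2LT}$ and $Be^{LT}(1+|\partial_\alpha\Phi_t|)$, respectively, so Gr\"onwall's inequality applies again.

The vector $\bv=\partial_{x_0}\Phi_t$ satisfies $\bv(0)=\be$ and $|\dot\bv|\le L|\bv|$. Hence $|\bv(T)|\ge e^{-LT}$, and $\bv/|\bv|$ moves on the unit sphere with speed at most $L$. The angle between $\bv(T)$ and $\be$ is thus at most $LT$, which gives \eqref{eq:monotone}.
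\end{proof}

The angle argument is classical; see Nehari \cite{Nehari} and Yorke \cite{Yorke}.

\section{Gradient estimation problem}
\label{sec:problem}

For $1\le\kappa<\infty$, let $\mathcal{T}_\kappa$ be the set of $C^1$ functions with $|\varphi|\le1$ and $|\varphi'|\le\kappa$. Let $\mathcal{T}_\infty$ be the set of all Borel functions with $|\varphi|\le1$.

\begin{definition}[Estimators and minimax error]
An \emph{$N$-characteristic estimator} is a randomized algorithm that knows $\varphi$, $\tilde\mu$ and the class of fields, makes at most $N$ adaptive queries, and returns a number $\widehat g$. A query consists of an initial state and a parameter value. The reply is the corresponding characteristic on $[0,T]$, together with all derivatives of $\bR$ along it. For $\cC'\subset\cC$, the minimax error is
\[
\cE_N(\cC',\kappa):=\sup_{\varphi\in\mathcal{T}_\kappa,\;|\tilde\mu|\le1}\;\inf_{\widehat g}\;\sup_{\bR\in\cC'}\;
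\E\bigl|\widehat g-\partial_\alpha\cJ(0)\bigr|^2 .
\]
\end{definition}

Tangent, adjoint and backward sensitivities of every order are thus free of charge along a queried characteristic.

\subsection{Three unbiased sensitivities}

For a smooth vector field $\bU$ with $\bU$ and $\nabla\bU$ bounded, write $\nabla^*\bU:=\bq_0\cdot\bU-\nabla\cdot\bU$. Gaussian integration by parts \cite[Section~1.3]{Nualart} gives
\begin{equation}
\label{eq:ibp}
\E[\nabla\psi\cdot\bU]=\E[\psi\,\nabla^*\bU],\qquad
\E(\nabla^*\bU)^2=\E|\bU|^2+\E\operatorname{tr}\bigl[(\nabla\bU)^2\bigr],
\end{equation}
for $C^1$ functions $\psi$ whose gradient grows at most polynomially. Set
\[
\bU:=(\nabla\Phi_T)^{-1}\partial_\alpha\Phi_T,\qquad G:=\nabla^*\bU,\qquad
u:=\frac{\partial_\alpha x_T}{\partial_{x_0}x_T},
\]
where $u$ is defined only if $LT<\pi/2$. For compactly supported smooth $\psi$, \eqref{eq:ibp} gives $\partial_\alpha\E\psi(\Phi_T)=\E[\psi(\Phi_T)G]$. Hence $G$ is the Eulerian sensitivity $\partial_\alpha\log f$ of \cite{WJ}, evaluated at $\Phi_T(\bq_0)$.

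\begin{proposition}[Second moments]
\label{prop:weights}
Let $\bR\in\cC$ and $\varphi\in\mathcal{T}_\kappa$. Each of
\[
W_1:=\varphi'(x_T)\,\partial_\alpha x_T,\qquad
W_2:=\varphi(x_T)\,G,\qquad
W_3:=\varphi(x_T)\,(x_0u-\partial_{x_0}u)
\]
has mean $\partial_\alpha\mu$, where $W_1$ requires $\kappa<\infty$ and $W_3$ requires $LT<\pi/2$. Moreover,
\[
\E W_1^2\le C\kappa^2,\qquad \E W_2^2\le Ck,\qquad \E W_3^2\le C(\pi/2-LT)^{-4},
\]
and $\E W_2^2\le C\sqrt k$ if $\bR\in\cC_0$.
\end{proposition}

\begin{proof}
The statements on $W_1$ follow from Lemma~\ref{lem:path}. Since $\partial_\alpha x_T=\nabla x_T\cdot\bU=\nabla x_T\cdot u\be$, the first identity in \eqref{eq:ibp} gives $\partial_\alpha\mu=\E W_2=\E W_3$ for compactly supported smooth $\varphi$. Integrated in $\alpha$, these identities extend to bounded Borel $\varphi$ by the monotone class theorem. After the change of variables $\bq_0\mapsto\Phi_T(\bq_0)$, dominated convergence shows that $\E W_2$ and $\E W_3$ are continuous in $\alpha$. The identities therefore hold at every $\alpha$.

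By Lemma~\ref{lem:path}, $|\bU|+\|\nabla\bU\|\le C$. The trace in \eqref{eq:ibp} is at most $(k+1)\|\nabla\bU\|^2$, so $\E G^2\le Ck$. If $\nabla\cdot\bR=0$, then $f(\cdot,T)=f_0\circ\Phi_T^{-1}$, and differentiation in $\alpha$ gives $G=\bq_0\cdot\bU$. Using this expression for one factor of $G^2$,
\[
\E G^2=\E\bigl[\nabla(\bq_0\cdot\bU)\cdot\bU\bigr]
=\E|\bU|^2+\E\bigl[\bq_0\cdot(\nabla\bU)\bU\bigr]\le C+C\,\E|\bq_0|\le C\sqrt k .
\]
Finally, let $\gamma=\pi/2-LT>0$. By \eqref{eq:monotone} and $\cos(LT)\ge2\gamma/\pi$, we have $|u|\le C/\gamma$ and $|\partial_{x_0}u|\le C/\gamma^2$. The second identity in \eqref{eq:ibp}, applied to $u\be$, gives $\E W_3^2\le\E u^2+\E(\partial_{x_0}u)^2\le C\gamma^{-4}$.
\end{proof}

\subsection{Crossed estimator}

\begin{proposition}[Upper bounds]
\label{prop:upper}
For every $N\ge2$, $\cE_N(\cC,\kappa)\le C\cV/N$ and $\cE_N(\cC_0,\kappa)\le C\cV_0/N$. Both bounds are attained by unbiased estimators.
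\end{proposition}

\begin{proof}
Let $W$ be the sensitivity with the smallest applicable bound in Proposition~\ref{prop:weights}. As in \cite{WJ}, draw $N$ independent characteristics and set
\[
\widehat g=\frac1{N(N-1)}\sum_{i\ne j}\bigl(\varphi(x_T^{(i)})-\tilde\mu\bigr)W^{(j)} .
\]
This is unbiased by independence. The variance of a U-statistic of order two is at most $2/N$ times that of its symmetrized kernel \cite{Hoeffding}, hence at most $8\,\E W^2/N$.
\end{proof}

\begin{remark}[Relation to the earlier bound]
The bound in \cite[Section~4]{WJ} is $\E G^2\le2(M_h+L_h\Sigma_T)^2T^2+2C_{\nabla f}^2\Sigma_T^2$, with $\Sigma_T=M(e^{LT}-1)/L$. Here $C_{\nabla f}^2=k+1$. The constants $L_h$ and $M_h$ bound derivatives of $\nabla\cdot\bR$, which Assumption~\ref{ass:reg} controls by $(k+1)B$. That bound is therefore $O(k^2)$ on $\cC$ and $O(k)$ on $\cC_0$. Proposition~\ref{prop:weights} halves both exponents for the same estimator.
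\end{remark}

\section{Lifting of planar dynamics}
\label{sec:lifting}

The purpose of this section is to realize a planar system in the variables $(x,\xi)$, with $\xi(0)$ almost zero, using Gaussian latent variables. For $Y\subset\R^n$, write $Y_r:=\{\by:\dist(\by,Y)<r\}$.

\subsection{Cutoff functions}

\begin{lemma}[Dimension-independent cutoff]
\label{lem:cutoff}
For every nonempty $Y\subset\R^n$ and $r>0$, there is a smooth $\chi:\R^n\to[0,1]$ that equals $1$ on $Y$, vanishes outside $Y_r$, and satisfies
\[
\|\nabla^2\chi\|\le C/r^2,\qquad |\nabla\chi|\le(C/r)\sqrt{1-\chi},
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
By scaling, take $r=10$, and let $d=\min\{\dist(\cdot,Y),10\}$. By the theorem of Lasry and Lions \cite{LL}, the function
\[
d_1(\by)=\sup_{\bz}\,\inf_{\bp}\Bigl[d(\bp)+\tfrac14|\bz-\bp|^2-\tfrac12|\bz-\by|^2\Bigr]
\]
has a $1$-Lipschitz gradient. Since $d$ is $1$-Lipschitz, so is $d_1$, and $|d_1-d|\le1$. Mollification on the unit ball gives a smooth $d_2$ with $|d_2-d|\le2$, $|\nabla d_2|\le1$ and $\|\nabla^2d_2\|\le1$. Let $\chi$ be the composition of $d_2$ with a fixed smooth step that equals $1$ on $(-\infty,2]$ and $0$ on $[8,\infty)$. This gives the Hessian bound. The gradient bound follows from the inequality $|\nabla\psi|^2\le2\psi\sup\|\nabla^2\psi\|$ for nonnegative $\psi$, applied to $\psi=1-\chi$.
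\end{proof}

\subsection{A nearly deterministic latent coordinate}

\begin{lemma}[A hypersurface close to most points]
\label{lem:surface}
Let $\eta,\delta\in(0,1)$ and $r\ge1$. There is $C_0=C_0(\eta,\delta,r)$ such that, for every $n\ge C_0$, there are a closed set $Y\subset\R^n$ of standard Gaussian measure at least $1-\eta$ and a function $\Xi$, smooth on $Y_r$, with
\[
|\Xi|\le\sqrt{C_0/n}\ \text{ on }Y,\qquad
|\nabla\Xi|=1\ \text{ and }\ \|\nabla^j\Xi\|\le\delta\ \ (j=2,3,4)\ \text{ on }Y_r .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a random function.} With independent standard normal coefficients, let
\[
H(\bz)=(n2^n)^{-1/2}\sum_{\boldsymbol\epsilon\in\{\pm1\}^n}
\bigl(a_{\boldsymbol\epsilon}\cos(\boldsymbol\epsilon\cdot\bz)+a'_{\boldsymbol\epsilon}\sin(\boldsymbol\epsilon\cdot\bz)\bigr).
\]
The scaling is the one familiar from the energy per site of mean-field spin glasses. The field is stationary, with $H(\bz)\sim\mathcal N(0,1/n)$ and $\nabla H(\bz)\sim\mathcal N(0,I/n)$. For $|\bv_i|\le1$, the H\"older and Khintchine inequalities give
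\[
\operatorname{Var}\nabla^jH(\bz)[\bv_1,\dots,\bv_j]
=\frac1{n2^n}\sum_{\boldsymbol\epsilon}\prod_{i=1}^j(\boldsymbol\epsilon\cdot\bv_i)^2\le\frac{(2j-1)!!}{n}.
\]
Regard $\nabla^jH(\bz)[\bv_1,\dots,\bv_j]$ as a process indexed by $\boldsymbol s=(\bz,\bv_1,\dots,\bv_j)$ in a product of $j+1$ unit balls. By the variance bounds of orders $j$ and $j+1$, its increments are at most $C_jn^{-1/2}|\boldsymbol s-\boldsymbol s'|$ in $L^2$. The Sudakov--Fernique inequality \cite[Theorem~2.2.3]{AT} states that, of two centered Gaussian processes, the one with smaller $L^2$ increments has the smaller expected supremum. Comparison with the inner product of $C_jn^{-1/2}\boldsymbol s$ and a standard Gaussian vector yields
\[
\E\sup_{|\bz|\le1}\|\nabla^jH(\bz)\|\le(j+1)C_j .
\]
For $K\ge1$, call $\bz$ \emph{regular} if
\[
|H(\bz)|\le K/\sqrt n,\qquad |\nabla H(\bz)|\ge\tfrac12,\qquad
\sup_{|\bp-\bz|\le1}\|\nabla^jH(\bp)\|\le K\quad(1\le j\le5).
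\]
By Markov's inequality and the law of large numbers, there is $K=K(\eta)$ such that each fixed point is regular with probability at least $1-\eta$, for all large $n$.

\emph{Step 2: the signed distance.} Let $d:=\operatorname{sgn}(H)\dist(\cdot,\{H=0\})$, and fix a regular point $\bz$. Consider
\[
\Psi(\bp,\tau):=\bigl(\bp+\tau\nabla H(\bp),\,H(\bp)\bigr)
\]
on the unit ball about $(\bz,0)$. Its derivatives of orders one to four are bounded in terms of $K$. Its Jacobian at $(\bz,0)$ is symmetric, with eigenvalues $1$ and $\frac12\bigl(1\pm\sqrt{1+4|\nabla H(\bz)|^2}\bigr)$, all of modulus at least $1/5$. The contraction proof of the inverse function theorem gives constants $r_1\le1/(4K)$, $r_2$ and $K_1$, depending only on $K$, with two properties. First, $\Psi$ is injective on the $r_1$-ball about $(\bz,0)$. Second, its inverse is defined on the $r_2$-ball about $(\bz,H(\bz))$, where its derivatives of orders one to four are bounded by $K_1$.

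Set $r_3=\min\{r_1/10,r_2/2\}$, and take $n$ so large that $(1+K_1)K/\sqrt n<r_3$. The point $\Psi^{-1}(\bz,0)$ provides a zero of $H$, so
\begin{equation}
\label{eq:close}
|d(\bz)|\le K_1K/\sqrt n<r_3 .
\end{equation}
Let $|\bz'-\bz|<r_3$, and let $\bp$ be a zero of $H$ nearest to $\bz'$. Then $|\bz'-\bp|\le2r_3$ and $|\bp-\bz|\le3r_3$, so $|\nabla H(\bp)|\ge1/4$. The Lagrange condition gives $\bz'=\bp+\tau\nabla H(\bp)$ with $|\tau|\le8r_3$. By injectivity, $(\bp,\tau)=\Psi^{-1}(\bz',0)$. The segment from $\bp$ to $\bz'$ contains no other zero, so $H(\bz')$ has the sign of $\tau$, and $d(\bz')=\tau|\nabla H(\bp)|$.

Thus $d$ is smooth on the $r_3$-ball about $\bz$, with derivatives up to order four bounded by some $K_2=K_2(K)$. Being a smooth signed distance, it satisfies $|\nabla d|=1$ there.

\emph{Step 3: dilation.} Let $\Lambda=\max\{1,r/r_3,K_2/\delta\}$, which depends neither on $n$ nor on $H$. By Fubini's theorem, there is a realization of $H$ for which the closed set $Y=\{\by:\by/\Lambda\text{ is regular}\}$ has Gaussian measure at least $1-\eta$. The function $\Xi(\by)=\Lambda\,d(\by/\Lambda)$ has the stated properties by Step~2 and \eqref{eq:close}.
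\end{proof}

\subsection{Lifting without loss in the Lipschitz constant}

A rotation in the plane of $x$ and $\Xi$ is defined only near $Y$ and must be cut off. To reach the threshold exactly, the cutoff must not increase the Lipschitz constant. This is arranged by making it constant along the normals of the hypersurface.

\begin{theorem}[Lifting]
\label{thm:lift}
Let $\eta,\varepsilon\in(0,1)$ and $D\ge1$. There is $C_0$ such that, for every $n\ge C_0$, there are a set $Y\subset\R^n$ of Gaussian measure at least $1-\eta$ and a function $\Xi$ with $|\Xi|\le\sqrt{C_0/n}$ on $Y$ for which the following holds.

Let $b=(b_1,b_2)(x,\xi,t)$ be a smooth planar field, supported in the disk of radius $D$, with $\|\nabla b\|\le\ell$ for some $\ell\in[1,2]$ and $\|\nabla^2b\|\le B'$. Then there is a smooth field $\bF$ on $\R^{1+n}$, autonomous if $b$ is, such that:
\begin{enumerate}
\item[(i)] $|\bF|\le2D$, $\|\nabla\bF\|\le\ell$ and $\|\nabla^2\bF\|\le B'+\varepsilon$;
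\item[(ii)] along every solution of $\dot\bq=\bF+\alpha\be$ with $\by_0\in Y$, the pair $(x,\xi)=(x,\Xi(\by))$ solves $\dot x=b_1+\alpha$, $\dot\xi=b_2$;
\item[(iii)] if $\nabla\cdot b=0$, then $\nabla\cdot\bF$ and its first two derivatives are bounded by $C(D,B')\,n$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\delta<1/D$ be small, depending on $D$ and $\varepsilon$. Apply Lemma~\ref{lem:surface} with $r=D+\delta^{-1}+2$. On $Y_r$, define the normal $\bnu=\nabla\Xi$ and the foot point $P(\by)=\by-\Xi(\by)\bnu(\by)$. Differentiating $|\bnu|^2=1$ gives $(\nabla^2\Xi)\bnu=0$, and therefore
\begin{equation}
\label{eq:foot}
\nabla P=I-\bnu\bnu^{\top}-\Xi\,\nabla^2\Xi,\qquad(\nabla P)\bnu=0 .
\end{equation}
Let $\chi_0$ be the cutoff of Lemma~\ref{lem:cutoff} for the closure of $Y_1$, with width $\delta^{-1}$, and put $\chi=\chi_0\circ P$. Regarding $\bnu$ as a vector in $\R^{1+n}$ orthogonal to $\be$, define
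\[
\bF(x,\by,t):=\chi(\by)\bigl[b_1(x,\Xi(\by),t)\,\be+b_2(x,\Xi(\by),t)\,\bnu(\by)\bigr].
\]
If $\bF\ne0$, then $|\by-P(\by)|\le D$ and $\dist(P(\by),Y)\le1+\delta^{-1}$, so $\dist(\by,Y)\le r-1$. Hence $\bF$ extends smoothly by zero. Also $|\bF|\le|b|\le\ell D$.

The derivative bounds need only be checked where $|\Xi|\le D$. There $\|\nabla P\|\le2$ and $\|\nabla^2P\|\le(3+D)\delta\le4$. With an absolute constant $C$, it follows that
\begin{equation}
\label{eq:chi}
\nabla\chi\cdot\bnu=0,\qquad|\nabla\chi|\le C\delta\sqrt{1-\chi},\qquad\|\nabla^2\chi\|\le C\delta .
\end{equation}
Let $\iota:\R^2\to\R^{1+n}$ be the isometry with columns $\be$ and $\bnu$. Decompose a vector as $\bv=\iota v+\bv_\perp$, with $\bv_\perp$ orthogonal to both columns. Then
\[
(\nabla\bF)\bv=\iota\bigl[\chi\,(\nabla b)v+(\nabla\chi\cdot\bv_\perp)\,b\bigr]+\chi\,b_2\,(\nabla^2\Xi)\bv_\perp ,
\]
and the last term is orthogonal to the range of $\iota$. By \eqref{eq:chi}, the Cauchy--Schwarz inequality and $\chi^2+(1-\chi)\le1$,
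\begin{align*}
|(\nabla\bF)\bv|^2
&\le\bigl(\chi\ell|v|+2CD\delta\sqrt{1-\chi}\,|\bv_\perp|\bigr)^2+4D^2\delta^2|\bv_\perp|^2\\
&\le\ell^2|v|^2+4(C^2+1)D^2\delta^2|\bv_\perp|^2 .
\end{align*}
For small $\delta$, this is at most $\ell^2|\bv|^2$.

The second derivative of $\bF$ contains the term $\chi\,\iota\,\nabla^2b[\iota^\top\cdot,\iota^\top\cdot]$, of norm at most $B'$. Every other term involves $b$ or $\nabla b$ and has a factor $\nabla\chi$, $\nabla^2\chi$, $\nabla^2\Xi$ or $\nabla^3\Xi$. These terms sum to $O(D\delta)$, which is at most $\varepsilon$ for small $\delta$. This proves (i).

The latent velocity is parallel to $\bnu$ and vanishes where $\dist(\by,Y)>r-1$. A solution with $\by_0\in Y$ therefore stays in $Y_r$ and, by \eqref{eq:foot}, keeps its foot point. Since $|\Xi(\by_0)|\le1$, we have $\chi=1$ along the solution. Then $\dot x=b_1+\alpha$ and $\dot\xi=\bnu\cdot\dot\by=b_2$, which is (ii).

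Finally, \eqref{eq:chi} gives $\nabla\cdot\bF=\chi\,(\nabla\cdot b+b_2\,\Delta\Xi)$. Since $\|\nabla^j\Delta\Xi\|\le n\delta$ for $j=0,1,2$, statement (iii) follows.
\end{proof}

\section{Examples}
\label{sec:examples}

From now on $T=M=1$, except in the statements of Corollary~\ref{cor:collapse} and Theorems~\ref{thm:main} and~\ref{thm:divfree}. All fields constructed below have $\partial_\alpha\bR=\be$. The general case is recovered by using the constants $LT$ and $BT$ in the construction and passing to $T^{-1}\bR(\bq,t/T;MT\alpha)$, which multiplies the gradient by $MT$.

Each example produces a marginal that has a Fourier coefficient of order one at a high frequency, and that is approximately translated by the parameter.

\begin{definition}[Coherent field]
\label{def:coherent}
Let $\bF(\bq,t)$ be a smooth Lipschitz field with $k_0$ latent variables. Let $X(\alpha)$ be the terminal observable of $\dot\bq=\bF+\alpha\be$, with standard Gaussian initial state. The field is \emph{$(\lambda,\rho,\eta)$-coherent} if
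\[
\bigl|\E e^{i\lambda X(0)}-\rho\bigr|\le\eta,\qquad
\Prob\Bigl(\sup_{|\alpha|\le1}\bigl|X'(\alpha)-2/\pi\bigr|\le\eta\Bigr)\ge1-\eta .
\]
\end{definition}

\paragraph{Common setup}
Fix $\eta\in(0,1)$ and put $\beta=\min\{1,B\}/8$. Constants in this section may depend on $B$ and $\eta$. Identify $(x,\xi)$ with $z=x+i\xi$. Choose smooth functions $a$ and $\vartheta$ on $[0,\infty)$ that vanish on $[4,\infty)$ and satisfy $a(r)=r$ and $\vartheta(r)=1$ on $[0,1]$, with $|a'|\le1$ and $\vartheta$ nonincreasing. The field
\[
b^A(z):=iA\,a(|z|/A)\,z/|z|
\]
is divergence-free and equals $iz$ for $|z|\le A$. The singular values of its Jacobian are $|a'(r)|$ and $|a(r)|/r$ at $r=|z|/A$, so $\|\nabla b^A\|\le1$. By scaling, $\|\nabla^2b^A\|=O(1/A)$. Fix $A\ge8$ such that $\|\nabla^2b^A\|\le\beta/4$ and $\Prob(|x_0|>A/2)\le\eta/10$.

Apply Theorem~\ref{thm:lift} with $\eta/10$, $\varepsilon=\beta$ and $D=4A$. Given $\lambda\ge1$, take $n=\lceil100C_0\lambda^2/\eta^2\rceil$ and write $\xi_0=\Xi(\by_0)$. The event $\Omega=\{|x_0|\le A/2,\ \by_0\in Y\}$ then satisfies
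\begin{equation}
\label{eq:omega}
\Prob(\Omega)\ge1-\eta/5,\qquad\lambda|\xi_0|\le\eta/10\ \text{ on }\Omega .
\end{equation}
In the planar systems below, $|z|$ changes at rate at most $2$ when $|\alpha|\le1$. On $\Omega$, the trajectory therefore remains in the disk $|z|<A$ up to time $1$.

\subsection{Example 1: Collapse of the marginal in a quarter turn}

\begin{proposition}[Quarter turn]
\label{prop:ex1}
For every $\lambda\ge1$, there is an autonomous $(\lambda,1,\eta)$-coherent field with $k_0\le C\lambda^2$, $\|\nabla\bF\|\le\pi/2$ and $\|\nabla^2\bF\|\le B/4$.
\end{proposition}

\begin{proof}
Lift $b=\frac\pi2b^A$. On $\Omega$ we have $\dot z=\frac{i\pi}2z+\alpha$, and hence
\begin{equation}
\label{eq:quarter}
X(\alpha)=-\xi_0+2\alpha/\pi .
\end{equation}
Thus $X'=2/\pi$ on $\Omega$. By \eqref{eq:omega}, $|\E e^{i\lambda X(0)}-1|\le\eta/10+2\eta/5=\eta/2$.
\end{proof}

\begin{corollary}[Sharp collapse time]
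\label{cor:collapse}
If $LT<\pi/2$, then for every $k$ and every $\bR\in\cC$ the density of $x_T$ is at most $e^{LT}/(\sqrt{2\pi}\cos LT)$. If $LT\ge\pi/2$, then for every $B>0$ and $\eta\in(0,1)$ there is $C$ such that, for all $k\ge C$, some autonomous $\bR\in\cC$ satisfies $\Prob(|x_T|\le C/\sqrt k)\ge1-\eta$ at $\alpha=0$.
\end{corollary}

\begin{proof}
For the first statement, condition on $\by_0$ and use \eqref{eq:monotone}. For the second, note that \eqref{eq:quarter} holds for every $n\ge C_0$, and take $n=k$.
\end{proof}

\subsection{Example 2: A sheared turn below the threshold}

A rotation that falls short of a quarter turn by an angle of order $\gamma$ leaves a marginal of width of order $\gamma$. The remaining margin in the Lipschitz constant is spent on a shear, which modulates that marginal on the finer scale $\gamma^2$. Define
\[
\rho_B:=\frac1{2\pi}\int_0^{2\pi}e^{i(\theta-\frac\beta2\sin\theta)}\,d\theta .
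\]
This is the Bessel value $J_1(\beta/2)\in(0,1)$, and it does not depend on $\eta$.

\begin{proposition}[Sheared turn]
\label{prop:ex2}
For all sufficiently small $\gamma>0$ and $\lambda=1/(\gamma\sin2\gamma)$, there is a $(\lambda,\rho_B,\eta)$-coherent field with $k_0\le C\lambda^2$, $\|\nabla\bF\|\le\pi/2-3\gamma/2$ and $\|\nabla^2\bF\|\le B/2$.
\end{proposition}

\begin{proof}
With $\omega=\pi/2-2\gamma$, lift
\[
b(z,t)=\omega\,b^A(z)+ie^{i\omega t}\,\vartheta(|z|/A)\,\beta\gamma^2\sin\bigl(\operatorname{Re}(e^{-i\omega t}z)/\gamma\bigr).
\]
The first and second derivatives of the last term are bounded by $\beta\gamma(1+O(\gamma))$ and $\beta(1+O(\gamma))$. For small $\gamma$, we obtain $\|\nabla b\|\le\omega+\gamma/2$ and $\|\nabla^2b\|\le2\beta$. Theorem~\ref{thm:lift} then gives the stated bounds on $\bF$.

On $\Omega$, the rotating coordinates $\zeta_1+i\zeta_2=e^{-i\omega t}z$ satisfy
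\[
\dot\zeta_1=\alpha\cos\omega t,\qquad
\dot\zeta_2=\beta\gamma^2\sin(\zeta_1/\gamma)-\alpha\sin\omega t,
\]
and $X(\alpha)=\zeta_1(1)\sin2\gamma-\zeta_2(1)\cos2\gamma$. Differentiating in $\alpha$ gives
\[
\partial_\alpha\zeta_1(t)=\frac{\sin\omega t}{\omega},\qquad
\partial_\alpha\zeta_2(1)=-\frac{1-\cos\omega}{\omega}+O(\gamma).
\]
Hence $X'(\alpha)=2/\pi+O(\gamma)$, uniformly on $\Omega$ and for $|\alpha|\le1$. At $\alpha=0$,
\[
\lambda X(0)=\frac{x_0}\gamma-\beta\gamma\cot(2\gamma)\sin\frac{x_0}\gamma-\lambda\xi_0\cos2\gamma .
\]
As $\gamma\to0$, $\gamma\cot2\gamma\to1/2$, and $x_0/\gamma$ modulo $2\pi$ converges in law to the uniform distribution. Together with \eqref{eq:omega}, this gives $|\E e^{i\lambda X(0)}-\rho_B|\le\eta/2+o(1)$.
\end{proof}

\subsection{Example 3: A volume-preserving quarter turn}

The divergence in Example~1 is $O(n)$. It can be absorbed by a weak dilation of $O(n^2)$ further latent variables.

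\begin{proposition}[Divergence-free turn]
\label{prop:ex3}
Let $\ell\in(\pi/2,2]$. For every $\lambda\ge1$, there is an autonomous, divergence-free, $(\lambda,1,\eta)$-coherent field with $k_0\le C_\ell\lambda^4$, Lipschitz constant at most $\ell$, and second derivative bounded by $B/2$.
\end{proposition}

\begin{proof}
Let $\bF$ be the field of Proposition~\ref{prop:ex1}, and let $h=\nabla\cdot\bF$. For $\by'\in\R^{m}$ and $s=|\by'|^2/(4m)$, set
\[
\bZ(\by')=\vartheta(s)\,\frac{\by'}{m},\qquad
\Theta(\by')=\nabla\cdot\bZ=\vartheta(s)+\frac{2s\,\vartheta'(s)}{m}.
\]
For large $m$, $|\Theta|\le1$. Also $\Theta=1$ for $|\by'|\le2\sqrt m$, and the norms of $\bZ$, $\nabla\bZ$, $\nabla^2\bZ$, $\nabla\Theta$ and $\nabla^2\Theta$ are $O(m^{-1/2})$. The field
\[
\widehat\bF(\bq,\by'):=\bigl(\Theta(\by')\bF(\bq),\;-h(\bq)\bZ(\by')\bigr)
\]
has divergence $\Theta h-h\Theta=0$. By Theorem~\ref{thm:lift}(i) and (iii),
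\[
\|\nabla\widehat\bF\|\le\frac\pi2+\frac{Cn}{\sqrt m},\qquad
\|\nabla^2\widehat\bF\|\le\frac B4+\frac{Cn}{\sqrt m},\qquad
|\dot\by'|\le\frac{Cn}{\sqrt m}.
\]
Take $m$ to be a sufficiently large constant multiple of $n^2$. Then the required derivative bounds hold, $|\dot\by'|\le1$, and $|\by'_0|\le2\sqrt m-1$ with probability at least $1-\eta/10$. On this event $\Theta=1$ along the trajectory, so $X(\alpha)$ is unchanged for every $\alpha$. The errors $\eta/2$ and $\eta/5$ in the Fourier coefficient and in the probability increase by at most $\eta/5$ and $\eta/10$, and both remain below $\eta$.
\end{proof}

\section{Minimax lower bounds}
\label{sec:lower}

\subsection{Reduction to hidden offsets}

In a coherent field, an offset of size $1/\lambda$ in the forcing reverses a sensitivity of size $\lambda$. Such offsets are small enough to be assigned independently to very many regions of the latent space. The argument below follows Bakhvalov's method for Monte Carlo lower bounds; see \cite{Novak}.

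\begin{lemma}[Sign of the gradient]
\label{lem:reduction}
For every $\rho\in(0,1]$ and $B>0$, there are $\eta,c>0$ with the following property. Let $\bF$ be $(\lambda,\rho,\eta)$-coherent with $k_0$ latent variables, $\|\nabla\bF\|\le\ell\le2$ and $\|\nabla^2\bF\|\le B/2$. Suppose that
\[
k\ge k_0+\sqrt\lambda,\qquad L\ge\ell+\tfrac14\lambda^{-1/2},\qquad2\le N\le c\exp(c\sqrt\lambda).
\]
Let $\varphi(x)=\sin\lambda x$ and $\tilde\mu=0$. Then for every $N$-characteristic estimator there is $\bR\in\cC$ with
\begin{equation}
\label{eq:sign}
|\partial_\alpha\cJ(0)|\ge c\lambda/\sqrt N,\qquad
\Prob\bigl(\widehat g\;\partial_\alpha\cJ(0)\le0\bigr)\ge\tfrac14 .
\end{equation}
In particular, the mean-square error is at least $c^2\lambda^2/(4N)$. The field $\bR$ is autonomous if $\bF$ is, and divergence-free if $\bF$ is. Its loss vanishes at some $\alpha^\star$.
\end{lemma}

\begin{proof}
The constant $\eta$ is chosen small in terms of $\rho$, and then $c$ is chosen small. The condition on $N$ forces $\lambda$ to be large. Constants in $O(\cdot)$ are absolute.

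\emph{Step 1: response of the coherent field.} Let $\mu_0(\alpha)=\E\sin\lambda X(\alpha)$ and $\alpha_1=\pi^2/(8\lambda)\le1/7$. Gr\"onwall's inequality gives $|X'|\le e^2$, so $|\mu_0'|\le e^2\lambda$. On the event in Definition~\ref{def:coherent}, $\lambda X(\theta\alpha_1)=\lambda X(0)+\pi\theta/4+O(\eta)$ for $0\le\theta\le7$. Hence $\E e^{i\lambda X(\theta\alpha_1)}=\rho e^{i\pi\theta/4}+O(\eta)$. Since $\mu_0'=\lambda\E[X'\cos\lambda X]$, it follows that
\begin{equation}
\label{eq:response}
\mu_0(\theta\alpha_1)=\rho\sin\frac{\pi\theta}4+O(\eta),\qquad
\mu_0'(\theta\alpha_1)=\lambda\Bigl(\frac{2\rho}\pi\cos\frac{\pi\theta}4+O(\eta)\Bigr).
\end{equation}

\emph{Step 2: a family of fields.} Let $\tau=C_1\lambda^{-1/2}$, with $C_1\ge1$ depending on $B$, and let $s=\lfloor\eta/(2\tau)\rfloor\le\sqrt\lambda$. For small $c$, $2^s\ge4000N$. By Lemma~\ref{lem:cutoff}, there is a cutoff $\psi$ on $\R^s$ that equals $1$ on $[2\tau,\infty)^s$ and is supported in $[\tau,\infty)^s$. Let $\psi_1,\dots,\psi_{2^s}$ be its reflections into the orthants. For standard Gaussian $\bw$ conditioned on the $j$th orthant, $\psi_j(\bw)=1$ with probability at least $1-2s\tau\ge1-\eta$.

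For $\sigma\in\{0,1\}^{2^s}$, define $\bR_\sigma$ by
\[
\dot\bq=\bF(\bq,t)+\bigl(\alpha+u_\sigma(\bw)\bigr)\be,\qquad\dot\bw=0,\qquad
u_\sigma=\alpha_1\Bigl(1+2\sum_j\sigma_j\psi_j\Bigr),
\]
with the remaining $k-k_0-s$ latent variables frozen. The supports of the $\psi_j$ are disjoint. For large $C_1$ we therefore have $|\nabla u_\sigma|\le C\alpha_1/\tau\le\frac14\lambda^{-1/2}$ and $\|\nabla^2u_\sigma\|\le C\alpha_1/\tau^2\le B/2$. Thus $\bR_\sigma\in\cC$. The added terms are autonomous and divergence-free.

The moment of $\bR_\sigma$ is $\mu_\sigma(\alpha)=\E\mu_0(\alpha+u_\sigma(\bw))$. By \eqref{eq:response}, $\mu_\sigma(0)\ge\rho/2$ and $\mu_\sigma(4\alpha_1)<0$, so $\mu_\sigma$ vanishes at some $\alpha^\star$. Let $\bar\sigma$ be the mean of the bits. Then $\mu_\sigma'(0)=(1-\bar\sigma)S_0+\bar\sigma S_1$, where
\begin{align*}
S_0&=\mu_0'(\alpha_1)=\lambda\bigl(\sqrt2\rho/\pi+O(\eta)\bigr),\\
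S_1&=\E\bigl[\mu_0'\bigl(\alpha_1+2\alpha_1\psi(\bw)\bigr)\,\big|\,\bw\in(0,\infty)^s\bigr]=\lambda\bigl(-\sqrt2\rho/\pi+O(\eta)\bigr).
\end{align*}
For small $\eta$, $S_0-S_1\ge\rho\lambda/2$ and $p:=S_0/(S_0-S_1)\in[0.4,0.6]$. Neither quantity depends on $\sigma$, and
\begin{equation}
\label{eq:gradient}
\partial_\alpha\cJ(0)=\mu_\sigma(0)\,(S_0-S_1)\,(p-\bar\sigma).
\end{equation}

\emph{Step 3: testing.} Let $\varepsilon=1/(20\sqrt N)$. Under $\Prob_\pm$, draw the bits independently with mean $p\pm\varepsilon\in[1/3,2/3]$. A characteristic has constant $\bw$, so the reply to a query depends on at most one bit. We may assume that this bit is revealed.

The relative entropy between the two laws of one bit is at most their $\chi^2$ divergence, which is at most $18\varepsilon^2$. By the chain rule, the relative entropy between the two laws of the transcript is at most $18N\varepsilon^2=0.045$. Pinsker's inequality bounds their total variation distance by $0.15$. Hence
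\[
\Prob_+(\widehat g\ge0)+\Prob_-(\widehat g\le0)\ge0.85 .
\]
By Chebyshev's inequality, $\Prob_\pm(|\bar\sigma-(p\pm\varepsilon)|>\varepsilon/2)\le400N2^{-s}\le0.1$. For one choice of sign, the events $\pm\widehat g\ge0$ and $\pm(\bar\sigma-p)\ge\varepsilon/2$ therefore hold together with $\Prob_\pm$-probability greater than $1/4$. Consequently, there is a fixed $\sigma$ with $\pm(\bar\sigma-p)\ge\varepsilon/2$ for which $\Prob(\pm\widehat g\ge0)\ge1/4$. By \eqref{eq:gradient}, its gradient has sign $\mp$ and modulus at least $\rho^2\lambda\varepsilon/8$. This is \eqref{eq:sign}.
\end{proof}

\subsection{Optimal dependence on the latent dimension}

\begin{theorem}[Minimax error]
\label{thm:main}
Fix $T,M,B,\bar L>0$. There are $c,C>0$, depending only on these numbers, such that for all $0<L\le\bar L$, $k\ge1$ and $1\le\kappa\le\infty$,
\[
\boxed{\;c\,\frac{\cV}{N}\le\cE_N(\cC,\kappa)\le C\,\frac{\cV}{N},\qquad
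\cV=\min\bigl\{\kappa^2,\;k,\;(\pi/2-LT)_+^{-4}\bigr\}.\;}
\]
The upper bound holds for all $N\ge2$, and the lower bound for $2\le N\le c\exp(c\cV^{1/4})$. In particular, $\sup_{k\ge1,\,N\ge2}N\cE_N(\cC,\infty)$ is finite if and only if $LT<\pi/2$.
\end{theorem}

\begin{proof}
The upper bound is Proposition~\ref{prop:upper}. For the lower bound, normalize $T=M=1$ and take $\eta$ from Lemma~\ref{lem:reduction} with $\rho=\rho_B$. Let $\gamma=C_2\cV^{-1/4}$, with a constant $C_2\ge1$ chosen below. If $c$ is small in terms of $C_2$, the range of $N$ is empty unless $\gamma$ is small enough for Proposition~\ref{prop:ex2}. That proposition gives a coherent field with $\ell=\pi/2-3\gamma/2$ and
\[
\frac{\sqrt\cV}{2C_2^2}=\frac1{2\gamma^2}\le\lambda\le\frac1{\gamma^2}=\frac{\sqrt\cV}{C_2^2}.
\]
Each entry of $\cV$ now supplies one requirement. First, $\lambda\le\kappa$, so $\sin\lambda x\in\mathcal T_\kappa$. Second, $k_0+\sqrt\lambda\le C\lambda^2\le Ck/C_2^4\le k$ for large $C_2$. Third, $\gamma\ge(\pi/2-L)_+$ and $\lambda^{-1/2}\le\sqrt2\gamma$, so
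\[
\ell+\tfrac14\lambda^{-1/2}\le\pi/2-\gamma\le L .
\]
Since $\lambda$ is comparable to $\sqrt\cV$, Lemma~\ref{lem:reduction} gives the lower bound on the stated range of $N$. The last assertion follows from the upper bound if $LT<\pi/2$, and from the lower bound with $N=2$ and $k\to\infty$ otherwise.
\end{proof}

\begin{theorem}[Autonomous and divergence-free fields]
\label{thm:divfree}
Let $LT>\pi/2$. There are $c,C>0$, depending only on $L,T,M,B$, such that the following hold for all $k\ge1$ and $1\le\kappa\le\infty$.
\begin{enumerate}
\item[(i)] The bounds of Theorem~\ref{thm:main} hold for the autonomous fields in $\cC$.
\item[(ii)] With $\cV_0=\min\{\kappa^2,\sqrt k\}$ and $2\le N\le c\exp(c\cV_0^{1/4})$,
\[
c\,\cV_0/N\le\cE_N(\cC_0,\kappa)\le C\,\cV_0/N ,
\]
and the same bounds hold for the autonomous fields in $\cC_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The upper bounds are in Proposition~\ref{prop:upper}. Normalize $T=M=1$, let $\ell=\min\{2,(L+\pi/2)/2\}$, and take $\eta$ from Lemma~\ref{lem:reduction} with $\rho=1$. For (i), use Proposition~\ref{prop:ex1} with $\lambda=c_1\sqrt\cV$. For (ii), use Proposition~\ref{prop:ex3} with $\lambda=c_1\sqrt{\cV_0}$. If $c$ is small in terms of $c_1$, the range of $N$ forces $\lambda\ge1$ and $\frac14\lambda^{-1/2}\le L-\ell$. If $c_1$ is small, then $\lambda\le\kappa$ and $k_0+\sqrt\lambda\le k$, because $\cV\le k$ and $\cV_0^2\le k$. Lemma~\ref{lem:reduction} applies in both cases.
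\end{proof}

\begin{remark}[Descent directions]
The proofs give the sign statement \eqref{eq:sign}, which is stronger than the mean-square bound. For $LT\ge\pi/2$ and large $k$, there is a bounded test function with the following property. Every estimator that uses at most $k$ characteristics fails to return the correct sign, with probability at least $1/4$, on a correctly specified model in $\cC$ whose gradient is bounded away from zero independently of $k$.
\end{remark}

Table~\ref{tab:rates} summarizes the results for rough test functions.

\begin{table}[h]
\centering
\begin{tabular}{llccc}
\hline
fields & horizon & bound of \cite{WJ} & minimax order & sensitivity\\
\hline
$\cC$ & $LT<\pi/2$ & $k^2$ & $\min\{k,(\pi/2-LT)^{-4}\}$ & $W_2$ or $W_3$\\
$\cC$ & $LT\ge\pi/2$ & $k^2$ & $k$ & $W_2$\\
$\cC_0$ & $LT>\pi/2$ & $k$ & $\sqrt k$ & $W_2$\\
\hline
\end{tabular}
\caption{Order of $N$ times the mean-square error for $\kappa=\infty$, on the ranges of $N$ in Theorems~\ref{thm:main} and~\ref{thm:divfree}.}
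\label{tab:rates}
\end{table}

\section{Conclusion}

For Gaussian initial data and fields with bounded second derivatives, the latent dimension can be removed from the gradient variance for all bounded test functions exactly when $LT<\pi/2$. The best dimension-independent constant diverges as $(\pi/2-LT)^{-4}$. From the threshold on, the Eulerian estimator of Wang and Jacobs is minimax optimal up to constants for rough test functions, on the stated range of ensemble sizes. The pathwise estimator is optimal there when the slope of the test function is at most of order $\sqrt k$.

The results have several limitations. The lower bounds are worst-case statements about the absolute error of the gradient at one parameter value, and they do not bound the total cost of recovering $\alpha^\star$. The growth of the constants for long horizons is not tracked. Only two derivatives of the constructed fields are bounded independently of $k$. The minimax order under bounds on higher derivatives, and for divergence-free fields at $LT=\pi/2$, is not determined here.

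\begin{thebibliography}{99}

\bibitem{WJ} Q.~Wang and G.~Jacobs, \emph{Characteristic sensitivity ensembles for inference of hidden dynamics from marginal observations}, arXiv:2608.06190, August 2026.

\bibitem{WJ2} Q.~Wang and G.~Jacobs, \emph{Inferring hidden dynamics from marginal observations along Liouville characteristics}, revised version of arXiv:2608.06190.

\bibitem{MRFM} S.~Mohamed, M.~Rosca, M.~Figurnov, and A.~Mnih, \emph{Monte Carlo gradient estimation in machine learning}, J. Mach. Learn. Res., 21 (2020), pp.~1--62.

\bibitem{FLLLT} E.~Fourni\'e, J.-M.~Lasry, J.~Lebuchoux, P.-L.~Lions, and N.~Touzi, \emph{Applications of Malliavin calculus to Monte Carlo methods in finance}, Finance Stoch., 3 (1999), pp.~391--412.

\bibitem{PFHH} Y.~Peng, M.~C.~Fu, J.-Q.~Hu, and B.~Heidergott, \emph{A new unbiased stochastic derivative estimator for discontinuous sample performances with structural parameters}, Oper. Res., 66 (2018), pp.~487--499.

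\bibitem{GKS} A.~D.~Gilbert, F.~Y.~Kuo, and I.~H.~Sloan, \emph{Preintegration is not smoothing when monotonicity fails}, in Advances in Modeling and Simulation, Springer, 2022.

\bibitem{LLZ} H.~Lam, H.~Li, and X.~Zhang, \emph{Minimax efficient finite-difference stochastic gradient estimators using black-box function evaluations}, arXiv:2007.04443, 2020.

\bibitem{DJWW} J.~C.~Duchi, M.~I.~Jordan, M.~J.~Wainwright, and A.~Wibisono, \emph{Optimal rates for zero-order convex optimization: the power of two function evaluations}, IEEE Trans. Inform. Theory, 61 (2015), pp.~2788--2806.

\bibitem{VNRC} A.~Verine, B.~Negrevergne, F.~Rossi, and Y.~Chevaleyre, \emph{On the expressivity of bi-Lipschitz normalizing flows}, arXiv:2107.07232, 2021.

\bibitem{DDT} E.~Dupont, A.~Doucet, and Y.~W.~Teh, \emph{Augmented neural ODEs}, in Advances in Neural Information Processing Systems 32, 2019.

\bibitem{LPSR} H.~Lee, C.~Pabbaraju, A.~Sevekari, and A.~Risteski, \emph{Universal approximation for log-concave distributions using well-conditioned normalizing flows}, arXiv:2107.02951, 2021.

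\bibitem{Nehari} Z.~Nehari, \emph{Oscillation theorems for systems of linear differential equations}, Trans. Amer. Math. Soc., 139 (1969), pp.~339--347.

\bibitem{Yorke} J.~A.~Yorke, \emph{Periods of periodic solutions and the Lipschitz constant}, Proc. Amer. Math. Soc., 22 (1969), pp.~509--512.

\bibitem{Nualart} D.~Nualart, \emph{The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.

\bibitem{Hoeffding} W.~Hoeffding, \emph{A class of statistics with asymptotically normal distribution}, Ann. Math. Statist., 19 (1948), pp.~293--325.

\bibitem{LL} J.-M.~Lasry and P.-L.~Lions, \emph{A remark on regularization in Hilbert spaces}, Israel J. Math., 55 (1986), pp.~257--266.

\bibitem{AT} R.~J.~Adler and J.~E.~Taylor, \emph{Random Fields and Geometry}, Springer, 2007.

\bibitem{Novak} E.~Novak, \emph{Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Math. 1349, Springer, 1988.

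\end{thebibliography}
\end{document}
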